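\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{center}
{\Large Interval Subsample Least Squares Estimator for Heterogeneous Effects of Ordinal Treatments\medskip}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

For an unconfounded treatment $D=0,1,...,J$ with heterogeneous effects, the ordinary least squares estimator (OLS) with treatment dummies contaminates each slope with the effects of other categories. The known remedy keeps only the subsample $D=0,d$, but for ordinal $D$ its variance can grow exponentially in $d$. This paper asks which subsample should be kept when $D$ follows an ordered choice model with a log-concave error density and the covariates are fully partialled out. The answer is the interval $0\leq D\leq d$. The last slope of its OLS is a sum of positively weighted averages of the $d$ one-step effects, so it has the correct sign under every monotone dose response. With homoskedastic errors, it has the least variance among linear estimators that share this property and are correct under constant effects. That variance is at most $7/6$ times the full-sample OLS variance, for any number of categories and any thresholds, under ordered logit with any covariate distribution and under ordered probit with a log-concave index. In the full-sample OLS under ordered probit, only the highest-versus-lowest contrast is safe: linear and increasing dose responses can generate, to any accuracy, any fitted curve that ends above its starting point.\bigskip

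\textbf{Running Head}: Which subsample to keep for ordinal treatments.\pagebreak

\section{Introduction}

\qquad With a treatment $D=0,1,...,J$, covariates $X$ and an outcome $Y$, the ``usual OLS'' regresses $Y$ on the dummies $D_j\equiv 1[D=j]$, $j=1,...,J$, controlling for $X$. For $J=1$ and saturated controls, the slope is a positively weighted average of the $X$-conditional effects (Angrist 1998). For $J\geq 2$ this fails, because each slope also loads on the effects of the other categories (Goldsmith-Pinkham et al. 2024; Lee 2023). Both studies remove the contamination with the subsample $D=0,d$, which we call the ``pair OLS''. Lee (2023) regards it as the only remedy, and implements it for ordinal $D$ with an ordered probit propensity score.

\qquad The pair OLS and ordered probit fit together badly, however. In an ordered model, subjects likely to choose $0$ are unlikely to choose a distant $d$, and the categories that link the two groups are the ones thrown away. No other weighted average of the effect of $d$ helps, since Goldsmith-Pinkham et al. (2024) showed that the pair OLS weights are the most precise ones under homoskedasticity. The practitioner seems forced to choose between a slope that may have the wrong sign and one that may be too noisy to use.

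\qquad \textit{The goal of this paper is to find the best subsample for ordinal $D$, and to measure how much precision is lost by discarding the rest.} The main findings are outlined next.\bigskip

\qquad Let $Y^j$ be the potential outcomes, with finite means. Assume $E(Y|X,D=j)=E(Y^j|X)\equiv m_j(X)$, and define the effect of $d$ and the $l$th ``step effect'':
\begin{equation*}
\mu_d(X)\equiv m_d(X)-m_0(X),\qquad \Delta_l(X)\equiv m_l(X)-m_{l-1}(X).
\end{equation*}
For an index $S$ that is any real function of $X$, and thresholds $\tau_1<\cdots<\tau_J$, suppose
\begin{equation}
D=\sum_{j=1}^J 1[\tau_j\leq S+\varepsilon],\quad \varepsilon\amalg X,\quad \varepsilon\text{ has a log-concave density }f>0\text{ on }\mathbb{R}. \tag{1.1}
\end{equation}
Here `$\amalg$' denotes independence, and $F$ will denote the distribution function of $\varepsilon$. Ordered probit and ordered logit are special cases.

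\qquad Consider the ``interval OLS'', which is the usual OLS applied to the subsample $D\leq d$. With $X$ fully partialled out, its $D_d$-slope estimates
\begin{equation}
\theta_d=\sum_{l=1}^d E\{w_l(X)\Delta_l(X)\},\qquad w_l(X)>0,\quad E\{w_l(X)\}=1. \tag{1.2}
\end{equation}
No step beyond $d$ appears, and no weight is negative. Let $V_d$ and $V_d^u$ be the variances of this slope and of the usual OLS $D_d$-slope under homoskedasticity. We show that no linear estimator with nonnegative weights in (1.2) has a variance below $V_d$. Our main result is
\begin{equation}
V_d^u\ \leq\ V_d\ \leq\ \tfrac{7}{6}\,V_d^u. \tag{1.3}
\end{equation}
This holds for all $J$, $d$ and thresholds, under ordered logit with any distribution of $S$, and under ordered probit with a log-concave density of $S$. The standard error thus rises by at most about $8\%$, however poor the overlap is.

\qquad The price is that (1.2) averages different steps with different weights. Hence $\theta_d$ is a weighted average of $\mu_d(X)$ itself only under further conditions (Remark 1). This is why (1.3) does not conflict with the optimality of the pair OLS.

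\qquad Sums of weighted step effects are familiar from Angrist and Imbens (1995), Yitzhaki (1996) and Angrist and Krueger (1999). There $D$ enters linearly, so one slope pools all steps and does not recover a nonlinear dose response even under constant effects. Monotone response is due to Manski (1997), and our sign requirement is an ordinal version of the `weak causality' of Blandhol et al. (2022). Choosing among estimands by their homoskedastic variance follows Crump et al. (2006), Li and Li (2019) and Goldsmith-Pinkham et al. (2024), none of whom exploit an ordering of $D$. The proof of (1.2) combines two known tools: the network reading of two-way least squares (Tjur 1991; Jochmans and Weidner 2019), and monotone likelihood ratios and Markov kernels (Karlin 1968; Daley 1968). To our knowledge, neither (1.2) nor a bound such as (1.3) has appeared before.

\qquad Section 2 establishes (1.2) and shows what survives in the usual OLS. Section 3 presents the optimality of the interval OLS, the bound (1.3) and its limits. Section 4 gives a numerical illustration, and Section 5 concludes. The proofs are in the appendix.

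\section{OLS Estimands with Ordinal Treatment}

\qquad For $d=1,...,J$, define
\begin{gather*}
\pi_j\equiv P(D=j|X),\qquad P_d\equiv P(D\leq d|X),\qquad q_j\equiv \pi_j/P_d,\\
R_d\equiv 1[D\leq d](D_1-q_1,...,D_d-q_d)',\qquad H_d\equiv E(R_dR_d').
\end{gather*}
For $v=(v_1,...,v_d)'$, set $v_0\equiv 0$, and let $\bar v$ and $\sigma_v^2$ be the mean and variance of $v_D$ given $X$ and $D\leq d$. Then
\begin{equation}
v'R_d=1[D\leq d](v_D-\bar v),\qquad v'H_dv=E(P_d\sigma_v^2). \tag{2.1}
\end{equation}
Since all $\pi_j$ are positive, $H_d$ is positive definite. The interval OLS estimand is
\begin{equation}
b^d\equiv H_d^{-1}E(R_dY),\qquad \theta_d\equiv\text{the last element of }b^d. \tag{2.2}
\end{equation}
The usual OLS estimand is $b^J$. This is the limit of the OLS with saturated controls, and of the Robinson (1988) estimator in general; it is the object in Theorem 1 of Lee (2023).

\qquad Call an estimand \textit{sign-preserving} if it is nonnegative for all bounded $m_0,...,m_J$ with $\Delta_l(X)\geq 0$ for every $l$. Theorem 1 puts no restriction on the form of $Y$.\bigskip

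\textbf{THEOREM 1.} \textit{Under (1.1), for each $d=1,...,J$, the last column $v$ of $H_d^{-1}$ satisfies $0=v_0\leq v_1\leq\cdots\leq v_d$ with $v_d>0$, and (1.2) holds with}
\begin{equation}
w_l(X)=\frac{1}{P_d}\sum_{0\leq j<l\leq k\leq d}\pi_j\pi_k(v_k-v_j). \tag{2.3}
\end{equation}
\textit{Hence $\theta_d$ is sign-preserving. In particular, so is the $D_J$-slope of the usual OLS.}\bigskip

\qquad Theorem 1 supports the common practice of reporting the highest category against the lowest. The next theorem shows that no other contrast of the usual OLS has such a guarantee.\bigskip

\textbf{THEOREM 2.} \textit{Let $J\geq 2$. (i) Under (1.1), the usual OLS $D_d$-slope with $d<J$ is sign-preserving only if $\pi_d/\pi_0$ is almost surely constant. For ordered probit or logit, this requires $S$ to be constant.}

\textit{(ii) Take any $\beta\in\mathbb{R}^J$ with $\beta_J>0$. There are ordered probit models with a three-valued $X$, and outcomes $Y^j=j\,g(X)$ with $g(X)>0$, for which $b^J$ is arbitrarily close to $\beta$.}\bigskip

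\qquad A fitted J-shape, a peak or a jump at one category can thus arise without confounding, even though every dose response is a rising straight line. The designs in the proof of (ii) have very rare middle categories, but Section 4 shows a sign reversal in an ordinary design.\bigskip

\qquad \textbf{Remark 1.} Suppose $\mu_j(X)=c_j+a_jg(X)$ for unknown constants with $c_0=0$, $0=a_0\leq\cdots\leq a_d$ and $a_d>0$, where $g$ may change sign. Then (1.2) gives
\begin{equation*}
\theta_d=E\{\bar w(X)\mu_d(X)\},\qquad \bar w\equiv\sum_{l=1}^d\frac{a_l-a_{l-1}}{a_d}\,w_l>0,\qquad E(\bar w)=1.
\end{equation*}
The effects in all simulation designs of Lee (2023) have this form. More generally, if all $\Delta_l(X)$ are nondecreasing functions of one scalar function of $X$, then $\theta_d$ lies between the infimum and supremum of $\mu_d(X)$, because the extremes of the steps add up.\bigskip

\qquad \textbf{Remark 2.} Theorem 1 uses (1.1) only to make $\pi_k/\pi_j$ nondecreasing in $S$ for $k>j$. The threshold structure alone is not enough. The appendix shows that, with Student $t$ errors of any degrees of freedom, a weight in (2.3) can be negative for $d=J=3$.

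\section{Interval Subsample OLS}

\qquad Several estimators are sign-preserving, including the pair OLS and the sum of the $d$ pair OLS slopes for adjacent categories. This section shows that the interval OLS is the most precise, compares it with the usual OLS, and then describes its implementation.

\subsection{Optimality of the Interval}

\qquad Consider any linear estimand $E\{a(X,D)Y\}$ with $E(a^2)<\infty$. Call it \textit{correct for $d$} if it equals $\beta_d$ whenever $m_0$ is bounded and $\mu_j(X)=\beta_j$ is constant for all $j$. We refer to $E(a^2)$ as its \textit{variance}. If $Var(Y|X,D)=\sigma^2$, then $N$ times the variance of $N^{-1}\sum_i a(X_i,D_i)Y_i$ given the regressors converges to $\sigma^2E(a^2)$. For the OLS slopes here, this is also the asymptotic variance when the effects are constant and $Y$ is centered at its conditional mean (Section 3.3). The variances of the interval, usual and pair OLS are
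\begin{equation*}
V_d\equiv(H_d^{-1})_{dd},\qquad V_d^u\equiv(H_J^{-1})_{dd},\qquad V_{jk}^{pair}\equiv\Big\{E\Big(\frac{\pi_j\pi_k}{\pi_j+\pi_k}\Big)\Big\}^{-1}.
\end{equation*}

\textbf{THEOREM 3.} \textit{Under (1.1), every linear estimand that is correct for $d$ and sign-preserving has $a=0$ almost surely on $D>d$. Among these estimands, $\theta_d$ is the unique one with the least variance. In particular,}
\begin{equation}
V_d\leq\min\Big(V_{0d}^{pair},\ \sum_{l=1}^dV_{l-1,l}^{pair}\Big). \tag{3.1}
\end{equation}

\qquad The gain over the pair OLS can be large. Take ordered probit with $\tau_j=j$ and $S$ uniform on $[0,J+1]$, and let $\Phi$ and $\phi$ be the $N(0,1)$ distribution function and density. We have $\min(\pi_0,\pi_d)\leq\Phi\{-(d-1)/2\}$ for all $S$, whereas $\pi_{l-1}$ and $\pi_l$ both exceed $0.24$ when $|S-l|\leq 1/2$. Hence
\begin{equation*}
V_{0d}^{pair}\geq e^{(d-1)^2/8}\qquad\text{but}\qquad V_d\leq 9d(J+1).
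\end{equation*}

\subsection{Cost of Discarding the Higher Categories}

\qquad By Theorem 3, $V_d/V_d^u$ is the unavoidable cost of sign preservation for linear estimators. We bound a larger quantity, which is the worst variance ratio over all contrasts among the retained categories. For $d<J$, let $\Omega_d$ be the upper-left $d\times d$ block of $H_J^{-1}$, and define
\begin{equation}
\rho_d\equiv\max_{c\neq 0}\frac{c'H_d^{-1}c}{c'\Omega_dc},\qquad
\gamma\equiv\max_{0<\varphi<\pi/2}\Big(\frac{\sin\varphi\cos\varphi}{\varphi}-\cos^2\varphi\Big)\simeq 0.1635. \tag{3.2}
\end{equation}

\textbf{THEOREM 4.} \textit{In (1.1), let $1\leq d<J$ and let the thresholds be arbitrary. Then $1\leq V_d/V_d^u\leq\rho_d$, and the following hold.}

\textit{(i) For logistic $\varepsilon$ and any distribution of $S$, $\rho_d\leq 1+\gamma\leq 7/6$. The supremum of $\rho_d$ over $J$, $d$, the thresholds and the distribution of $S$ is exactly $1+\gamma$. With $d=1$, it is exactly $9/8$.}

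\textit{(ii) For normal $\varepsilon$ and any $S$ with a log-concave density, $\rho_d\leq 7/6$.}\bigskip

\qquad Part (ii) covers any linear index of jointly normal covariates, as well as the normal-plus-uniform index in the ordinal simulation of Lee (2023). Its proof ends with a check of $21$ numbers from a normal table.

\qquad The next theorem explains why probit needs a condition on $S$ while logit does not. It also gives a bound for any $S$ that is useful when category $d$ is not narrow. Define
\begin{equation*}
A_f\equiv\inf\frac{f}{F(1-F)},\qquad K_f\equiv\sup\,(\ln f)'\quad\text{(right derivative)}.
\end{equation*}
The logistic density has $A_f=K_f=1$, and $N(0,1)$ has $A_f=\sqrt{8/\pi}$ and $K_f=\infty$.\bigskip

\textbf{THEOREM 5.} \textit{Under (1.1), $A_f>0$, and for $1\leq d<J$ and any distribution of $S$,}
\begin{equation}
\rho_d\leq\min\Big[\frac{1}{1-\exp\{-A_f(\tau_{d+1}-\tau_d)\}},\ \ 1+\frac{K_f}{A_f}\Big]. \tag{3.3}
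\end{equation}
\textit{If $K_f=\infty$, then $V_1/V_1^u$ with $J=2$ is unbounded over the thresholds and the two-point distributions of $S$. Thus the cost is bounded over all designs if and only if $K_f<\infty$.}\bigskip

\qquad \textbf{Remark 3.} The sharpness of $1+\gamma$ concerns $\rho_d$. For the single ratio $V_d/V_d^u$ under ordered logit, Theorem 4 places the best constant valid for all $d$ between $1.125$ and $1.164$. We have not determined it exactly.\bigskip

\qquad \textbf{Remark 4.} To compare category $k$ with a category $j$ such that $0<j<k$, keep $j\leq D\leq k$. Theorems 1 and 3 carry over with the same proofs. By (A.4) in the appendix, an ordered logit restricted to $D\leq k$ is again an ordered logit, with a new index and new thresholds. Applying Theorem 4(i) once on each side bounds the variance ratio by $(7/6)^2$.

\subsection{Estimator with Propensity Score Residuals}

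\qquad With a discrete $X$, one simply drops the observations with $D>d$ and runs the usual OLS with saturated controls. Otherwise, the procedure of Lee (2023) extends directly. Estimate the ordered probit or logit parameter $\alpha$ on the full sample and form $\hat R_d$. In the subsample $D\leq d$, obtain the fitted value $\hat G_X$ from the OLS of $Y$ on a fixed set of functions of $X$. Then regress $Y-\hat G_X$ on $\hat R_d$ to get $\hat b^d$, and report its last element.

\qquad Inference follows the standard two-step expansion (Newey and McFadden 1994, Section 6), as in Theorem 4 of Lee (2023). Suppose that $X$ and the chosen functions are bounded, $E(Y^2)<\infty$, $\hat G_X$ has limit $G_X$, and $\hat\alpha$ has influence function $\eta$. With $q\equiv(q_1,...,q_d)'$, the influence function of $\hat b^d$ is
\begin{gather*}
H_d^{-1}\{R_d(Y-G_X-R_d'b^d)+L\eta\},\\
L\equiv-E\Big[P_d\,\frac{\partial q}{\partial\alpha'}\,\{E(Y|X,D\leq d)-G_X\}\Big].
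\end{gather*}
The other first-stage terms vanish because $E(R_d|X)=0$. If $G_X=E(Y|X,D\leq d)$, then $L=0$. If also the effects are constant and the errors are homoskedastic, the asymptotic variance is $\sigma^2H_d^{-1}$. In other cases the variance has further terms, which Theorems 3 to 5 do not compare.

\section{Numerical Illustration}

\qquad The first design of Lee (2023) has a binary $X$ with $P(X=1)=0.7$, and
\begin{equation*}
D=1[0\leq\kappa X+\varepsilon]+1[1\leq\kappa X+\varepsilon],\quad\varepsilon\sim N(0,0.5^2),\quad Y^d-Y^0=dX,
\end{equation*}
with $\kappa=1$. Table 1 adds the case $\kappa=1.5$. Its entries are population values computed from the six choice probabilities, with no simulation involved.

\begin{center}
\begin{tabular}{llccc}
\hline\hline
\multicolumn{5}{c}{Table 1: Estimand (Variance) for Ordinal $D=0,1,2$}\\
& & Usual OLS & Interval OLS & Pair OLS\\ \hline
$\kappa=1$ & $d=1$ & 0.13 (11.1) & 0.17 (11.3) & 0.17 (11.3)\\
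& $d=2$ & 1.13 (15.3) & 1.13 (15.3) & 1.40 (46.0)\\
$\kappa=1.5$ & $d=1$ & $-0.03$ (13.2) & 0.01 (13.5) & 0.01 (13.5)\\
& $d=2$ & 0.91 (22.1) & 0.91 (22.1) & 0.25 (133.8)\\ \hline\hline
\end{tabular}
\end{center}

\qquad The values $0.13$ and $1.13$ match those reported by Lee (2023) as evidence of contamination. By Theorem 1 and Remark 1, the second is in fact a positively weighted average of $\mu_2(X)$, and replacing it with the pair OLS triples the variance. The first has no such guarantee, and it turns negative at $\kappa=1.5$ although no effect is negative. The interval OLS repairs this for a $2\%$ increase in variance, within the bound of $4.3\%$ from (3.3).

\section{Conclusions}

\qquad For an ordinal treatment, the categories above $d$ and those between $0$ and $d$ play different roles. A sign-preserving linear estimator of the effect of $d$ cannot use the former. Under ordered choice with log-concave errors it can use the latter in full, and the resulting interval OLS is the most precise such estimator under homoskedasticity. Its variance exceeds that of the usual OLS by at most one sixth under ordered logit, and under ordered probit with a log-concave index.

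\qquad In summary, when a sum of averaged step effects is an acceptable target, we recommend running one OLS on $D\leq d$ for each $d$ and reporting only its last slope. When the target must be an average of $\mu_d(X)$ under arbitrary heterogeneity, the pair OLS remains the appropriate choice.\bigskip

\begin{center}
{\Large APPENDIX}\bigskip
\end{center}

\textbf{Proof for Theorem 1}\medskip

\qquad By (2.1) and (2.2), $\theta_d=E(v'R_dY)=E\{P_d\,Cov(v_D,m_D|X,D\leq d)\}$. Substituting $m_D=m_0+\sum_l\Delta_l1[D\geq l]$ gives the sum in (1.2) with
\begin{equation*}
w_l=P_d\,Cov(v_D,1[D\geq l]\,|X,D\leq d)=\sum_{j=l}^d\pi_j(v_j-\bar v).
\end{equation*}
Writing the covariance as a sum over pairs of categories gives (2.3). The equations defining $v$ are
\begin{equation}
E\{\pi_j(v_j-\bar v)\}=1[j=d],\qquad j=1,...,d, \tag{A.1}
\end{equation}
so $E(w_l)=1$. Also $v_d=(H_d^{-1})_{dd}>0$. It remains to prove that $v$ is nondecreasing, for then $w_l\geq\pi_0\pi_dv_d/P_d>0$. This is trivial for $d=1$, so let $d\geq 2$.

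\qquad Define the stochastic matrix $M$ on $\{0,...,d\}$ by $M_{jk}\equiv E(q_k|D=j)>0$. Then (A.1) says $v_j=(Mv)_j$ for $0<j<d$. Log-concavity gives
\begin{equation*}
f(t-s)f(t'-s')\geq f(t'-s)f(t-s')\qquad\text{for }t<t',\ s<s'.
\end{equation*}
Integrating $t$ over category $j$ and $t'$ over category $k>j$ shows that $\pi_k/\pi_j$ is nondecreasing in $S$. Hence the law of $D$ given $S=s$ and $D\leq d$ is stochastically increasing in $s$, and the law of $S$ given $D=j$ is stochastically increasing in $j$. Composing the two, $M$ maps nondecreasing vectors to nondecreasing vectors.

\qquad On the vectors $u$ with $u_0=0$ and $u_d=v_d$, consider the map replacing $u_j$ by $(Mu)_j$ for $0<j<d$. It is a contraction in the maximum norm, with factor at most $1-\min_jM_{j0}$, and $v$ is its fixed point. If $u$ is nondecreasing, then $Mu$ is nondecreasing with entries in $[0,v_d]$, so the image of $u$ is nondecreasing. Iterating from any such $u$ shows that $v$ is nondecreasing.\bigskip

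\textbf{Proof for Remark 2}\medskip

\qquad Let $\varepsilon$ be $t$-distributed with $\nu$ degrees of freedom, and let $(\tau_1,\tau_2,\tau_3)=(n,3n,5n)$. Let $S=3n$ with probability $n^{-2\nu}$, and $S=0,2n$ with equal probabilities otherwise. Put $c_{jk}\equiv E(\pi_j\pi_k)$. As $n\rightarrow\infty$, $n^{\nu}c_{jk}$ has a positive finite limit for $jk=01,02,12,13$, whereas $n^{\nu}c_{23}\rightarrow 0$. After rescaling $v$ so that $v_3=1$, (A.1) gives
\begin{equation*}
v_1=\frac{c_{12}v_2+c_{13}}{c_{01}+c_{12}+c_{13}},\qquad v_2=\frac{c_{12}v_1+c_{23}}{c_{02}+c_{12}+c_{23}}.
\end{equation*}
Thus $v_1>v_2$ in the limit. At $S=3n$, both $\pi_1$ and $\pi_2$ tend to $1/2$, so the rescaled $w_2$ tends to $(v_2-v_1)/4<0$.\bigskip

\textbf{Proof for Theorem 2}\medskip

\qquad (i) Let $v$ be the $d$th column of $H_J^{-1}$, and let $\bar v\equiv\sum_j\pi_jv_j$. As above, the slope is $\sum_{l=1}^JE(w_l\Delta_l)$ with $w_l=\sum_{j\geq l}\pi_j(v_j-\bar v)$, and
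\begin{equation*}
E\{\pi_j(v_j-\bar v)\}=1[j=d]-1[j=0],\qquad j=0,...,J.
\end{equation*}
Sign preservation requires $w_J\geq 0$, while $E(w_J)=0$. Hence $w_J=0$, so that $\bar v=v_J$ is constant. The display then gives $v_j-\bar v=(1[j=d]-1[j=0])/E(\pi_j)$, and $\sum_j\pi_j(v_j-\bar v)=0$ becomes $\pi_d/E(\pi_d)=\pi_0/E(\pi_0)$. The normal and logistic densities are strictly log-concave, so for them $\pi_d/\pi_0$ is strictly increasing in $S$.

\qquad (ii) For a large constant $B$ and $0<j<J$, set
\begin{equation*}
\lambda_j\equiv\frac{jB-\beta_j}{JB-\beta_J}\in(0,1),\qquad \xi_j\equiv\ln\frac{\lambda_j}{1-\lambda_j}.
\end{equation*}
We first find $t_1<\cdots<t_J$ with $t_j+t_{j+1}=\xi_j$. This amounts to finding positive widths $y_j=t_{j+1}-t_j$ with $y_j+y_{j+1}=e_j\equiv\xi_{j+1}-\xi_j$ for $j\leq J-2$, which is no restriction when $J=2$. At $B=\infty$,
\begin{equation*}
e_j=\ln\Big(1+\frac1j\Big)+\ln\Big(1+\frac{1}{J-j-1}\Big)
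\end{equation*}
is positive and convex in $j$. At a minimizing index $i$, set $y_i=y_{i+1}=e_i/2$, and solve outward. Since $e_j$ does not decrease in the outward direction, each new width lies in $(0,e_j)$ by induction. Holding $y_1$ fixed, the widths remain positive for a large finite $B$ by continuity. Fix such a $B$.

\qquad Now let $\tau_j=t_j/n$ and $\delta_n\equiv\phi(n)/(2n)$. Let $X=S$ equal $0$ with probability $\sqrt n\,\delta_n$, and $\pm n$ with equal probabilities otherwise. Let $g(0)=\beta_J/J$ and $g(\pm n)=B$. As $n\rightarrow\infty$, $1-\Phi(n+t/n)\sim 2\delta_ne^{-t}$. Hence, for $0<j<J$ and $\ell_j\equiv e^{-t_j}-e^{-t_{j+1}}$,
\begin{align*}
S=-n:&\quad\pi_0\rightarrow 1,\quad\pi_j\sim 2\delta_n\ell_j,\quad\pi_J=O(\delta_n);\\
S=n:&\quad\pi_J\rightarrow 1,\quad\pi_j\sim 2\delta_n\ell_je^{\xi_j},\quad\pi_0=O(\delta_n);\\
S=0:&\quad\pi_0,\pi_J\rightarrow 1/2,\quad\pi_j=O(1/n).
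\end{align*}
With $b_0\equiv 0$, the normal equations for $b^J=(b_1,...,b_J)'$ are
\begin{equation*}
\sum_{k=0}^JE[\pi_j\pi_k\{b_j-b_k-(j-k)g(X)\}]=0,\qquad j=1,...,J.
\end{equation*}
Divide the last equation by $\sqrt n\,\delta_n/4$, and the $j$th by $\delta_n\ell_j(1+e^{\xi_j})$ for $j<J$. The coefficients converge to those of the nonsingular system
\begin{equation*}
b_J=\beta_J,\qquad(1-\lambda_j)(b_j-jB)+\lambda_j\{b_j-b_J+(J-j)B\}=0.
\end{equation*}
Its solution is $b_j=jB-\lambda_j(JB-\beta_J)=\beta_j$. Therefore $b^J\rightarrow\beta$.\bigskip

\textbf{Proof for Theorem 3}\medskip

\qquad Being correct for $d$ is equivalent to $E(a|X)=0$ and $E(aD_j)=1[j=d]$ for $j\geq 1$. Apply sign preservation to $m_j=1[X\in\mathcal{A}]1[j\geq l]$ for all measurable sets $\mathcal{A}$. This gives $E(a1[D\geq l]\,|X)\geq 0$. For $l>d$ this variable has mean zero, so it vanishes. Differencing in $l$ and using $\pi_l>0$ gives $a(X,l)=0$ for $l>d$.

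\qquad Let $a^{\ast}\equiv v'R_d$, with $v$ as in Theorem 1. By that theorem, $a^{\ast}$ is correct for $d$ and sign-preserving. For any $a$ with these two properties, including $a^{\ast}$ itself,
\begin{equation*}
E(aa^{\ast})=\sum_{j=1}^dv_jE(aD_j)-E(a\bar v)=v_d=V_d.
\end{equation*}
Hence $E(a^2)=V_d+E\{(a-a^{\ast})^2\}$, which proves optimality and uniqueness.

\qquad The pair OLS for $j<k$ has the weight
\begin{equation*}
a_{jk}\equiv V_{jk}^{pair}\,\frac{\pi_jD_k-\pi_kD_j}{\pi_j+\pi_k},\qquad E(a_{jk}^2)=V_{jk}^{pair}.
\end{equation*}
Both $a_{0d}$ and $\sum_{l\leq d}a_{l-1,l}$ are correct for $d$ and sign-preserving. All products of distinct terms in the latter sum are nonpositive, and (3.1) follows.\bigskip

\textbf{Proof for Theorem 4}\medskip

\qquad \textit{Reduction.} By the partitioned inverse formula, $v'\Omega_d^{-1}v$ is the minimum of $E\{Var(v_D|X)\}$ over the extra values $v_{d+1},...,v_J$. By the law of total variance, this is at least $v'H_dv$. Hence $V_d^u\leq V_d$. Also, $V_d/V_d^u\leq\rho_d=\max_v(v'\Omega_d^{-1}v)/(v'H_dv)$.

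\qquad Write $r\equiv 1-P_d$. If all extra values equal $c$, then $Var(v_D|X)=P_d\sigma_v^2+P_dr(\bar v-c)^2$. Therefore
\begin{equation}
\rho_d-1\leq\max_{v\neq 0}\min_c\frac{E\{P_dr(\bar v-c)^2\}}{E(P_d\sigma_v^2)},\qquad\text{with equality if }J=d+1. \tag{A.2}
\end{equation}
For two values of $S$, indexed by $i=1,2$, write $(r_i,\bar v_i,\sigma_i)$ for $(r,\bar v,\sigma_v)$. For $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, define
\begin{equation}
\delta\equiv\bar v_1-\bar v_2,\quad Q_\lambda\equiv\sum_i\frac{\sigma_i^2}{\lambda_ir_i},\quad\text{so that}\quad\min_\lambda Q_\lambda=\Big(\sum_i\frac{\sigma_i}{\sqrt{r_i}}\Big)^2. \tag{A.3}
\end{equation}
If $S$ takes just these two values, with probabilities proportional to $1/\{\lambda_ir_i(1-r_i)\}$, then the minimum over $c$ in (A.2) equals $\delta^2/Q_\lambda$.\medskip

\qquad \textit{Upper bound in (i).} Let $Z\equiv\exp(\tau_{d+1}-S-\varepsilon)-1$, so that $D\leq d$ means $Z>0$. For standard logistic $\varepsilon$, direct calculation gives
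\begin{equation}
P(Z>z\,|X,D\leq d)=\frac{1}{1+rz},\qquad z>0. \tag{A.4}
\end{equation}
The conditional density is $r/(1+rz)^2$, and $v_D=h(Z)$ for a step function $h$.

\qquad By (A.2), it suffices to find one $c$ with $|\bar v-c|\leq\sqrt{\gamma/r}\,\sigma_v$ for all $r\in(0,1)$. Compact intervals on a line have a common point if every two of them intersect. So, by (A.3), it suffices to prove $\delta^2\leq\gamma Q_\lambda$ for all $r_1$, $r_2$ and $\lambda$.

\qquad Put $B\equiv\sum_i\lambda_ir_i$ and $u^2\equiv\sum_i\lambda_ir_i^2-B^2$. Since $r_i^2\leq r_i$, we have $u^2\leq B(1-B)$. Define
\begin{equation*}
W(z)\equiv\sum_i\lambda_i(1+r_iz)^2=(1+Bz)^2+u^2z^2,\qquad C\equiv\int_0^\infty\frac{dz}{W(z)}=\int_0^{1/B}\frac{dy}{1+u^2y^2},
\end{equation*}
where we substituted $y=z/(1+Bz)$. Write $B=\cos^2\varphi$. The last integral decreases in $u^2$, and equals $\varphi/(\sin\varphi\cos\varphi)$ at $u^2=B(1-B)$. Hence
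\begin{equation}
\frac1C-B\ \leq\ \frac{\sin\varphi\cos\varphi}{\varphi}-\cos^2\varphi\ \leq\ \gamma. \tag{A.5}
\end{equation}

\qquad For any constants $g_1$ and $g_2$, the Cauchy-Schwarz inequality gives
\begin{equation*}
\frac{(g_1-g_2)^2}{W(z)}\leq\sum_i\frac{\{h(z)-g_i\}^2}{\lambda_i(1+r_iz)^2}.
\end{equation*}
Integrate over $z$, taking $g_1=\bar v_1+t\lambda_1r_1$ and $g_2=\bar v_2-t\lambda_2r_2$:
\begin{equation}
C(\delta+tB)^2\leq Q_\lambda+t^2B. \tag{A.6}
\end{equation}
Set $t=\delta/\gamma$ and use $C\geq 1/(B+\gamma)$. This gives $Q_\lambda\geq\delta^2(B+\gamma)/\gamma^2-\delta^2B/\gamma^2=\delta^2/\gamma$, as required.

\qquad To see $\gamma\leq 1/6$, note that $\varphi-3\sin\varphi/(2+\cos\varphi)$ vanishes at $0$ and has derivative $(1-\cos\varphi)^2/(2+\cos\varphi)^2\geq 0$. This yields the classical inequality $\sin\varphi/\varphi\leq(2+\cos\varphi)/3$. Hence the function in (3.2) is at most $\frac23\cos\varphi(1-\cos\varphi)\leq 1/6$.\medskip

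\qquad \textit{Sharpness in (i).} Take $r_1\neq r_2$ and $h(z)=\lambda_2(1+r_2z)^2/W(z)$. Its two conditional means are $1-C\lambda_1r_1$ and $C\lambda_2r_2$. With $t=C$ we thus have $(g_1,g_2)=(1,0)$, for which the Cauchy-Schwarz step is an equality. So (A.6) is an equality, giving
\begin{equation*}
\delta=1-BC>0,\qquad Q_\lambda=C\delta,\qquad\delta^2/Q_\lambda=1/C-B.
\end{equation*}
As $r_1\rightarrow 1$ and $r_2\rightarrow 0$, we have $B\rightarrow\lambda_1$, and the first inequality in (A.5) becomes an equality. The best $\lambda_1$ gives $\gamma$. Finally, $h$ is a uniform limit of step functions with finitely many steps, and each of these equals $v_D$ plus a constant for some thresholds. Taking $J=d+1$ and the two-point $S$ after (A.3) proves that the supremum is $1+\gamma$.

\qquad For $d=1$, we may take $h(Z)=1[Z>z]$, for which $\bar v=1/(1+rz)$ and $\sigma_v^2/r=z/(1+rz)^2$. With $c=2/(2+z)$,
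\begin{equation*}
\frac{r(\bar v-c)^2}{\sigma_v^2}=\frac{z(1-2r)^2}{(2+z)^2}\leq\frac18.
\end{equation*}
For $J=2$, $z=2$, $r_1\rightarrow 1$ and $r_2\rightarrow 0$, (A.3) gives $\delta^2/\min_\lambda Q_\lambda\rightarrow(4/9)/(32/9)=1/8$.\medskip

\qquad \textit{Part (ii).} Let $\varepsilon\sim N(0,1)$ and $y\equiv S-\tau_{d+1}$, so that $r=\Phi(y)$. Let
\begin{equation*}
\psi(y)\equiv\phi(y)/\Phi(-y),\qquad T(y)\equiv Var(\varepsilon|\varepsilon>y)=1-\psi(y)\{\psi(y)-y\}=1-\psi'(y).
\end{equation*}
Sampford (1953) showed that $0<\psi'<1$ and $\psi''>0$. Thus $T$ is decreasing, with values in $(0,1)$. Given $S=s$ and $D\leq d$, the latent $S+\varepsilon$ follows an exponential family with natural parameter $s$. Hence $d\bar v/ds$ is the conditional covariance of $v_D$ and $\varepsilon$, and
\begin{equation*}
(d\bar v/ds)^2\leq\sigma_v^2\,Var(\varepsilon|\varepsilon<-y)=\sigma_v^2\,T(y).
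\end{equation*}

\qquad We use the variance inequality of Brascamp and Lieb (1976, Theorem 4.1): under a density proportional to $e^{-U}$ with $U''>0$, $Var(g)\leq E\{(g')^2/U''\}$. Apply it to $g=\bar v$ and to the density of $S$ multiplied by $P_dr=\Phi(-y)\Phi(y)$. Log-concavity of the density of $S$ gives $U''\geq 2-T(y)-T(-y)$. Therefore
\begin{equation}
\min_cE\{P_dr(\bar v-c)^2\}\leq E\Big\{P_d\sigma_v^2\,\frac{\Phi(y)T(y)}{2-T(y)-T(-y)}\Big\}. \tag{A.7}
\end{equation}
If the density of $S$ is not smooth and positive, add a small independent normal to $S$ and let its variance go to zero. This preserves log-concavity, and all integrands in (A.7) are bounded and continuous.

\qquad By (A.2) and (A.7), it remains to show $\{6\Phi(y)+1\}T(y)+T(-y)\leq 2$. On an interval $[y_1,y_2]$, monotonicity bounds the left side by
\begin{equation*}
\{6\Phi(y_2)+1\}T(y_1)+T(-y_2),\qquad\text{where }T(-\infty)=1.
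\end{equation*}
Cut the line at $-1.2,-0.7,-0.4$, at $-0.2,-0.1,...,0.9,1$ in steps of $0.1$, and at $1.2,1.4,1.6,2$. From left to right, the $21$ bounds are, to within $0.01$,
\begin{gather*}
1.87,\ 1.93,\ 1.95,\ 1.94,\ 1.88,\ 1.91,\ 1.93,\ 1.94,\ 1.95,\ 1.95,\ 1.95,\\
1.95,\ 1.94,\ 1.93,\ 1.92,\ 1.91,\ 1.94,\ 1.90,\ 1.85,\ 1.86,\ 1.80.
\end{gather*}
All are below $2$.\bigskip

\textbf{Proof for Theorem 5}\medskip

\qquad Note that $f/\{F(1-F)\}=f/F+f/(1-F)$. For log-concave $f$, the first term is nonincreasing and the second is nondecreasing. So $A_f$ is at least twice the density at the median, which is positive. For $N(0,1)$, the sum is $\psi(-y)+\psi(y)$. This is even and convex, giving $A_f=2\psi(0)=\sqrt{8/\pi}$.

\qquad For the first bound in (3.3), take $c=v_d$ in (A.2). Since $v_D-v_d$ vanishes on $D=d$, the Cauchy-Schwarz inequality gives $(\bar v-v_d)^2\leq(1-q_d)\{\sigma_v^2+(\bar v-v_d)^2\}$. With $F_1\equiv F(\tau_d-S)$ and $F_2\equiv F(\tau_{d+1}-S)$, it follows that
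\begin{equation*}
\frac{r(\bar v-v_d)^2}{\sigma_v^2}\leq\frac{r(1-q_d)}{q_d}=\frac{F_1(1-F_2)}{F_2-F_1}=\Big\{\frac{F_2/(1-F_2)}{F_1/(1-F_1)}-1\Big\}^{-1}.
\end{equation*}
The odds ratio here is at least $\exp\{A_f(\tau_{d+1}-\tau_d)\}$, because $\ln\{F/(1-F)\}$ has slope at least $A_f$. This gives the first bound.

\qquad For the second bound, let $K_f<\infty$; note $K_f>0$. Write $\tau\equiv\tau_{d+1}$ and $v_D=h(S+\varepsilon)$, and let $k(t)\equiv K_fe^{-K_f(\tau-t)}$, which is a density on $t<\tau$. For such $t$,
\begin{equation*}
f(t-S)\geq f(\tau-S)e^{-K_f(\tau-t)}\geq(A_f/K_f)\,P_dr\,k(t).
\end{equation*}
Taking $c=\int_{t<\tau}h(t)k(t)dt$, Jensen's inequality gives
\begin{equation*}
P_dr(\bar v-c)^2\leq\frac{K_f}{A_f}\int_{t<\tau}\{h(t)-\bar v\}^2f(t-S)dt=\frac{K_f}{A_f}P_d\sigma_v^2.
\end{equation*}
The second bound now follows from (A.2).

\qquad Finally, let $K_f=\infty$, so that $(\ln f)'(t)\rightarrow\infty$ as $t\rightarrow-\infty$ by concavity. Take $d=1$, $J=2$, $(\tau_1,\tau_2)=(-w,0)$ and $v_1=1$; then $\rho_1=V_1/V_1^u$ and (A.2) is an equality. Let $S$ take the values $0$ and $s$. As $s\rightarrow\infty$, at $S=s$ we have $q_0=F(-w-s)/F(-s)\rightarrow 0$ and $r\rightarrow 1$. With the best $\lambda$ in (A.3),
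\begin{equation*}
\rho_1-1=\frac{\delta^2}{\min_\lambda Q_\lambda}\ \longrightarrow\ \frac{\{1-F(0)\}F(-w)}{F(0)-F(-w)}.
\end{equation*}
This limit diverges as $w\rightarrow 0$.\bigskip

\begin{center}
{\LARGE REFERENCES}
\end{center}

\qquad Angrist, J.D., 1998, Estimating the labor market impact of voluntary military service using social security data on military applicants, Econometrica 66, 249-288.

\qquad Angrist, J.D. and G.W. Imbens, 1995, Two-stage least squares estimation of average causal effects in models with variable treatment intensity, Journal of the American Statistical Association 90, 431-442.

\qquad Angrist, J.D. and A.B. Krueger, 1999, Empirical strategies in labor economics, Handbook of Labor Economics 3A, 1277-1366.

\qquad Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky, 2022, When is TSLS actually LATE?, NBER Working Paper 29709.

\qquad Brascamp, H.J. and E.H. Lieb, 1976, On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, Journal of Functional Analysis 22, 366-389.

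\qquad Crump, R.K., V.J. Hotz, G.W. Imbens and O.A. Mitnik, 2006, Moving the goalposts: addressing limited overlap in the estimation of average treatment effects by changing the estimand, NBER Technical Working Paper 330.

\qquad Daley, D.J., 1968, Stochastically monotone Markov chains, Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 10, 305-317.

\qquad Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar, 2024, Contamination bias in linear regressions, American Economic Review 114, 4015-4051; arXiv:2106.05024.

\qquad Jochmans, K. and M. Weidner, 2019, Fixed-effect regressions on network data, Econometrica 87, 1543-1560.

\qquad Karlin, S., 1968, Total positivity, Stanford University Press.

\qquad Lee, M.J., 2023, Subsample least squares estimator for heterogeneous effects of multiple treatments with any outcome variable, arXiv preprint.

\qquad Li, F. and F. Li, 2019, Propensity score weighting for causal inference with multiple treatments, Annals of Applied Statistics 13, 2389-2415.

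\qquad Manski, C.F., 1997, Monotone treatment response, Econometrica 65, 1311-1334.

\qquad Newey, W.K. and D. McFadden, 1994, Large sample estimation and hypothesis testing, Handbook of Econometrics 4, 2111-2245.

\qquad Robinson, P.M., 1988, Root-N-consistent semiparametric regression, Econometrica 56, 931-954.

\qquad Sampford, M.R., 1953, Some inequalities on Mill's ratio and related functions, Annals of Mathematical Statistics 24, 130-132.

\qquad Tjur, T., 1991, Block designs and electrical networks, Annals of Statistics 19, 1010-1027.

\qquad Yitzhaki, S., 1996, On using linear regressions in welfare economics, Journal of Business \& Economic Statistics 14, 478-486.

\end{document}
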